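\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}      \newcommand{\N}{\mathbb{N}}
\newcommand{\lb}{\lambda}        \newcommand{\Lb}{\Lambda}
\newcommand{\ga}{\gamma}         \newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}         \newcommand{\veps}{\varepsilon}
\newcommand{\es}{\emptyset}      \newcommand{\sm}{\setminus}
\newcommand{\incl}{\subseteq}    \newcommand{\lin}{\operatorname{span}}
\newcommand{\calg}{\mathcal{G}}  \newcommand{\calp}{\mathcal{P}}
\newcommand{\calr}{\mathcal{R}}

\begin{document}

\title[FANG METRICS AND DEPENDENT MULTIPLE CHOICE]
{FANG METRICS, F-SEMINORMS\\ AND DEPENDENT MULTIPLE CHOICE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In ZF, the Principle of Dependent Multiple Choices (DMC) is equivalent to the
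statement that every Fang metric can be replaced by ordinary pseudometrics with
the same uniformity and the same supremum. It is also equivalent to the
statement that every Hausdorff real vector topology is generated by F-seminorms.
If ZF is consistent, it remains so with a nonzero Hausdorff topological vector
space on which all continuous real functions are constant. On the other hand, in
set theory with atoms, complete regularity of all topological groups does not
imply DMC.
\end{abstract}

\maketitle

% Section 1
\section{Introduction}

Fix a nonempty set $X$ and a directed quasi-ordered set $(\Lb,\le)$.
A family $D=(d_\lb;\lb\in\Lb)$ of symmetric maps $X\times X\to\R_+$, vanishing on
the diagonal, is a {\it Fang metric} when
\begin{itemize}
\item[(a01)] $d_\lb(x,y)=0$ for all $\lb$ implies $x=y$
\item[(a02)] $\lb\le\mu$ implies $d_\lb\le d_\mu$
\item[(a03)] for each $\lb$ there is $\mu\ge\lb$ with
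$d_\lb(x,z)\le d_\mu(x,y)+d_\mu(y,z)$, $\forall x,y,z\in X$.
\end{itemize}
The sets $\{d_\lb<r\}$, with $\lb\in\Lb$ and $r>0$, form a base for the
{\it uniformity} of $D$. The generalized metric $\De=\sup_\lb d_\lb$ will be
called the {\it envelope} of $D$. The word {\it pseudometric} has its usual
meaning here, so it includes the triangle inequality. A Fang metric consisting of
pseudometrics is a {\it gauge}.

Ekeland's variational principle (in short: EVP) was extended to this setting by
Fang \cite{fang}, Hamel \cite{hamel}, and Zhu and Li \cite{zhu-li}.
Turinici \cite{turinici} showed that the last two extensions are equivalent to
EVP, hence to the Principle of Dependent Choices (in short: DC), over the
Zermelo-Fraenkel system without choice (in short: ZF). His direct reduction of
Hamel's principle to the metric case goes through the envelope.

These results measure the principles, but not the relaxation (a03) on which they
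are built. So we ask: {\it can a Fang metric be replaced by a gauge with the same
uniformity and the same envelope, and how much choice does this take?}
For general spaces some choice is needed, because L\"auchli's counterexample to
Urysohn's lemma \cite{lauchli} gives a uniformizable space whose continuous real
functions are all constant; see also \cite{good-tree}, \cite{tachtsis}.
That space is built from a linear order. It says nothing about topological
vector spaces, which are among Fang's basic examples, or about topological
groups. For these, the question concerns the classical theorems of Birkhoff
\cite{birkhoff}, Kakutani \cite{kakutani} and Pontryagin (cf.\ Weil \cite{weil}):
a group topology is generated by left invariant pseudometrics, and is therefore
completely regular. To our knowledge, the choice content of these two assertions
has not been determined.

We show (cf.\ Section 4) that the replacement is always possible exactly when the
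Principle of Dependent Multiple Choices (in short: DMC) holds, and that the full
strength of DMC is needed already for topological vector spaces. The tools are a
chain estimate (Section 2) and a class of vector topologies indexed by trees
(Section 3). The same class gives, in Section 5, a model of ZF with a nonzero
Hausdorff topological vector space whose continuous real functions are all
constant. Finally, in Section 6, we prove that all topological groups are
completely regular in the basic Fraenkel model, where DMC fails. Thus the two
classical assertions have different strengths over ZF with atoms (in short: ZFA).
We do not claim this last separation over ZF.

All vector spaces are real, and $\N=\{0,1,\dots\}$. The arguments of Sections
2--4 are valid in both ZF and ZFA.

% Section 2
\section{Multiple choices and chain estimates}

{\bf (A)}
Call a relation $\calr$ on a set $M$ {\it serial} if each $x\in M$ has some
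$y\in M$ with $x\calr y$. We use DMC in the form
\begin{itemize}
\item[(b01)] if $\calr$ is serial on $M$ and $a\in M$, there is a sequence $(M_n)$
of finite subsets of $M$ such that $M_0=\{a\}$ and each $x\in M_n$ has some
$y\in M_{n+1}$ with $x\calr y$.
\end{itemize}
This principle goes back to Blass \cite{blass}. Fossy and Morillon
\cite{fossy-morillon} proved it equivalent to the Baire theorem for compact
Hausdorff spaces. We also need Countable Multiple Choice (in short: CMC):
\begin{itemize}
\item[(b02)] for each sequence $(A_n)$ of nonempty sets there is a sequence of
nonempty finite sets $A'_n\incl A_n$.
\end{itemize}

A {\it transversal} of a family of sets is a set meeting all its members. The
following familiar branching argument produces finite sets without any choice.

\begin{lemma}\label{le1}
Let $\calg$ be a nonempty family of finite sets that has a finite transversal.
Then the union of its transversals of least cardinality is a nonempty finite
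subset of $\bigcup\calg$.
\end{lemma}

\begin{proof}
Only finiteness needs proof. We show by induction on $m$ that a family of finite
sets with no transversal of size $<m$ has finitely many of size $m$. The case
$m=0$ is clear. If $m\ge1$, the family has a member $G$. A transversal of size $m$
consists of some $a\in G$ and a transversal of size $m-1$ of the subfamily of
members omitting $a$. This subfamily has no transversal of size $<m-1$, so the
inductive hypothesis applies to it.
\end{proof}

{\bf (B)}
Let $(f_n;n\in\N)$ be symmetric maps $X\times X\to\R_+$, vanishing on the
diagonal, with
\begin{itemize}
\item[(b03)] $f_n(x,w)\le f_{n+1}(x,y)+f_{n+1}(y,z)+f_{n+1}(z,w)$,\
$\forall x,y,z,w\in X$, $\forall n$.
\end{itemize}
Taking $y=z=w$ gives $f_n\le f_{n+1}$.

\begin{lemma}\label{le2}
If $x_0,\dots,x_m\in X$ and $k_1,\dots,k_m,n\in\N$ satisfy
$\sum_i2^{-k_i}\le2^{-n}$, then
\[
f_n(x_0,x_m)\le\sum_{i=1}^m f_{k_i}(x_{i-1},x_i).
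\]
\end{lemma}

\begin{proof}
Use induction on $m$, for all $n$ at once. The case $m=0$ is trivial, and for
$m=1$ we have $k_1\ge n$. If $m\ge2$, then every $k_i\ge n+1$. Let $j\le m$ be the
largest index with $\sum_{i<j}2^{-k_i}\le2^{-n-1}$. Then
$\sum_{i>j}2^{-k_i}\le2^{-n-1}$ as well. Apply (b03) to $x_0,x_{j-1},x_j,x_m$.
The outer terms are bounded by the inductive hypothesis, and the middle one by
$f_{k_j}(x_{j-1},x_j)$.
\end{proof}

This is the bisection argument of the classical metrization lemma, with the values
of the $f_n$ retained. Related quantitative metrization results occur for fuzzy
uniformities; see H\"ohle \cite{hohle}. In particular, let $(V_n)$ be symmetric
subsets of a group, containing the identity, with $V_{n+1}^3\incl V_n$. Put
$f_n(x,y)=0$ if $x^{-1}y\in V_n$, and $f_n(x,y)=1$ otherwise. We recover the known
inclusion
\begin{equation}\label{201}
V_{k_1}V_{k_2}\cdots V_{k_m}\incl V_0,\quad\text{whenever }
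\textstyle\sum_i2^{-k_i}\le1.
\end{equation}

{\bf (C)}
A map $g:X\to X$ is {\it $D$-nonexpansive} if $d_\lb(gx,gy)\le d_\lb(x,y)$ for all
$\lb,x,y$.

\begin{proposition}\label{p1}
Assume DMC. For each Fang metric $D$ on $X$ there is a gauge $E$ with the same
uniformity and the same envelope, such that all $D$-nonexpansive maps are
$E$-nonexpansive.
\end{proposition}

\begin{proof}
Let $E$ be the set of all pseudometrics $\rho\le\De$ on $X$ such that each
$\{\rho<r\}$, $r>0$, is an entourage of $D$ and each $D$-nonexpansive map is
$\rho$-nonexpansive. It is closed under finite maxima, hence directed by the
pointwise order. It suffices to find, for given $\lb\in\Lb$ and $c>0$, some
$\rho\in E$ with $\rho\ge\min\{d_\lb,c\}$.

Apply (b01), starting from $\lb$, to the serial relation described in (a03). Put
$f_n=\max\{d_\mu;\mu\in M_{2n}\}$. Then $f_0=d_\lb$, condition (b03) holds, and
each $f_n$ is dominated by a member of $D$. Define
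\[
\rho(x,y)=\inf\sum_{i=1}^m\big[f_{k_i}(x_{i-1},x_i)+c\,2^{-k_i}\big],
\]
over all chains $x=x_0,\dots,x_m=y$ ($m\ge0$) and all $k_1,\dots,k_m\in\N$. This
is a pseudometric, and $D$-nonexpansive maps do not increase it. Also,
$\rho\le f_k+c2^{-k}$ for every $k$. Hence $\rho\le\De$ and each $\{\rho<r\}$ is
an entourage, so $\rho\in E$. If $\sum_i2^{-k_i}\le1$, the displayed sum is at
least $f_0(x,y)$, by Lemma \ref{le2}. Otherwise it exceeds $c$.
\end{proof}

Keeping the envelope is what matters for variational principles. Let $K$ be a
convex cone in a vector space $Y$, with induced quasi-order $(\le_K)$. As in
\cite{turinici}, assume that $\{s\ge0;\ sk\le_K y\}$ is closed for all
$k\in K\sm(-K)$ and $y\in K$. Given $\Phi:X\to Y$ and an increasing map
$k:\Lb\to K\sm(-K)$, the Zhu-Li order is
\begin{itemize}
\item[(b04)] $x\preceq y$ iff $d_\lb(x,y)k(\lb)\le_K\Phi(x)-\Phi(y)$,
$\forall\lb\in\Lb$.
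\end{itemize}
Hamel's order is the case $Y=\R$, $K=\R_+$. If $x\preceq y$ and $\mu\ge\lb$, then
$d_\mu(x,y)k(\lb)\le_K\Phi(x)-\Phi(y)$. By closedness, $x\preceq y$ is therefore
equivalent to
\begin{equation}\label{202}
sk(\lb)\le_K\Phi(x)-\Phi(y),\quad
\text{for all $\lb\in\Lb$ and all real $s\in[0,\De(x,y)]$.}
\end{equation}
Now index the gauge $E$ by $\Lb\times E$, attaching to $(\lb,\rho)$ the
pseudometric $\rho$ and the direction $k(\lb)$. By \eqref{202}, the order does not
change. So, under DMC, each instance of these principles is also an instance over
a gauge, with the same uniformity and the same order.

% Section 3
\section{Vector topologies indexed by trees}

By a {\it tree} we mean a nonempty set $T$ of finite sequences, closed under
initial segments. Its root is the empty sequence $\es$. We write $|t|$ for the
length of $t$, $t|n$ for its initial segment of length $n$, and $T_n$ for the set
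of nodes of length $n$. The tree is {\it pruned} if each node has an immediate
successor. Suppose that we are given
\begin{itemize}
\item[(c01)] a pruned tree $T$, a vector space $Z$, and a convex, balanced,
absorbing set $B\incl Z$
\item[(c02)] vectors $z_i\in Z$ and finite sets $L_i\incl T$, for $i$ in some set
$I$.
\end{itemize}
Let $t\in T$. Call a finite set $W\incl I$ {\it $t$-admissible} if there are nodes
$s_i\in L_i$ ($i\in W$), each equal to $t$ or extending it, such that
\begin{itemize}
\item[(c03)] $\sum_{i\in W}2^{-|s_i|}\le2^{-|t|}$
\item[(c04)] for each $n\ge|t|$, the set $\{s_i|n;\ i\in W,\ |s_i|\ge n\}$ has at
most $2^{n-|t|}$ elements.
\end{itemize}
The empty set is $t$-admissible, and so is each subset of a $t$-admissible set.
When $t$ is the root we simply say {\it admissible}. In that case, for every $n$,
\begin{equation}\label{301}
\begin{array}{l}
\text{fewer than $2^n$ indices $i\in W$ have $|s_i|<n$, and}\\
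\text{the other indices give at most $2^n$ distinct nodes $s_i|n$.}
\end{array}
\end{equation}
Finally, put
\begin{itemize}
\item[(c05)] $U_t=2^{-|t|}B+\bigcup\big\{\lin\{z_i;i\in W\};\
W\text{ is $t$-admissible}\big\}$,\ $t\in T$.
\end{itemize}

\begin{lemma}\label{le3}
The finite intersections of the sets $U_t$ form a base of neighborhoods of zero for
a vector topology on $Z$. Moreover,
\begin{equation}\label{302}
t\in L_i\ \Longrightarrow\ \R z_i\incl U_t.
\end{equation}
\end{lemma}

\begin{proof}
Each $U_t$ is balanced and absorbing. Let $s$ be an immediate successor of $t$.
The union of two $s$-admissible sets is $t$-admissible: the bound in (c03) doubles,
so do the bounds in (c04) for $n\ge|s|$, and at level $|t|$ only the node $t$ can
occur. As $B$ is convex, it follows that $U_s+U_s\incl U_t$. Choosing successors
for finitely many nodes, we see that each finite intersection $V$ contains $V'+V'$
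for another one, $V'$. These are the usual conditions for a base of a vector
topology. For \eqref{302}, take $W=\{i\}$ and $s_i=t$.
\end{proof}

% Section 4
\section{Main result}

We can now answer the question of Section 1.

\begin{theorem}\label{t1}
The following are equivalent, in ZF as well as in ZFA:
\begin{itemize}
\item[{\bf i)}] DMC
\item[{\bf ii)}] for each Fang metric there is a gauge with the same uniformity and
the same envelope
\item[{\bf iii)}] the topology of each Hausdorff topological group is generated by
left invariant pseudometrics
\item[{\bf iv)}] the topology of each Hausdorff topological vector space is
generated by F-seminorms
\item[{\bf v)}] the uniformity of each Hausdorff topological vector space is
generated by pseudometrics.
\end{itemize}
\end{theorem}

Here an {\it F-seminorm} is a subadditive map $p$ into $\R_+$ such that
$p(rx)\le p(x)$ for $|r|\le1$, and $p(x/n)\to0$ for each $x$.

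\begin{proof}
We divide the argument into four steps.
\smallskip

{\bf I)}
Proposition \ref{p1} gives {\bf i)} $\Rightarrow$ {\bf ii)}. Let $X$ be a Hausdorff
topological group, and order its symmetric neighborhoods of the identity by reverse
inclusion. For such a $V$, put $d_V(x,y)=0$ if $x^{-1}y\in V$, and $d_V(x,y)=1$
otherwise. This is a Fang metric for the left uniformity, whence
{\bf ii)} $\Rightarrow$ {\bf v)}. All left translations are nonexpansive for it, so
Proposition \ref{p1} also gives {\bf i)} $\Rightarrow$ {\bf iii)}.

In a topological vector space, use only balanced $V$. Then the maps $x\mapsto rx$,
$|r|\le1$, are nonexpansive too. Hence $\rho(0,\cdot)$ is a continuous F-seminorm
for each $\rho$ in the gauge of Proposition \ref{p1}, and
{\bf i)} $\Rightarrow$ {\bf iv)} follows. Each of {\bf iii)} and {\bf iv)} clearly
implies {\bf v)}. From now on we assume {\bf v)} and prove DMC.
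\smallskip

{\bf II)}
Let $T$ be any pruned tree. Let $I$ be the set of its finite subtrees, and $Z$ the
space of finitely supported real functions on $I$. For $F\in I$, let $z_F$ be the
unit vector at $F$, and put $L_F=F$. Take $B=\{x\in Z;\ |x(F)|<1,\ \forall F\}$,
and give $Z$ the topology of Lemma \ref{le3}.

This topology is Hausdorff. Indeed, if $x(F)\ne0$, take $t$ longer than all nodes
of $F$, with $2^{-|t|}\le|x(F)|$. No $t$-admissible set has $F$ as a member, so
$x\notin U_t$.

By {\bf v)}, there is a uniformly continuous pseudometric $\rho$ on $Z$ such that
$\rho(x,y)<1$ implies $y-x\in U_\es$. Put
\[
p(x)=\sup_{y\in Z}\min\{1,\rho(y,y+x)\},\quad x\in Z.
\]
Then $p$ is subadditive, each $\{p<r\}$ with $r>0$ is a neighborhood of zero, and
$\{p<1\}\incl U_\es$. From \eqref{302} we get
\begin{equation}\label{401}
\forall r>0,\ \exists F\in I:\quad F\incl F'\in I\ \Longrightarrow\ p(z_{F'})<r.
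\end{equation}
Moreover, for finite $W\incl I$,
\begin{equation}\label{402}
\textstyle\sum_{F\in W}p(z_F)<1\ \Longrightarrow\ W\text{ is admissible.}
\end{equation}
In fact, $\sum_{F\in W}z_F$ then lies in $B+\lin\{z_F;F\in W'\}$ for some
admissible $W'$, and this forces $W\incl W'$.
\smallskip

{\bf III)}
We deduce CMC. For $n\in\N$, let
\[
\calg_n=\{F\cap T_n;\ F\in I,\ F\cap T_n\ne\es,\ p(z_F)<2^{-n-1}\}.
\]
This family is nonempty, by \eqref{401}. Suppose it has $2^{n+1}$ pairwise disjoint
members. By \eqref{402}, corresponding subtrees $F$ form an admissible set, with
witnesses $s_F\in F$. More than $2^n$ of them have $|s_F|\ge n$, by the first part
of \eqref{301}. The nodes $s_F|n\in F\cap T_n$ are then distinct, contrary to the
second part.

So $\calg_n$ has a disjoint subfamily of largest finite size, and the union of that
subfamily is a finite transversal. Lemma \ref{le1} now defines, uniformly in $n$, a
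nonempty finite subset of $T_n$. Given nonempty sets $(A_n)$, apply this to the
tree $\bigcup_n\prod_{j<n}A_j$ and take last terms. This proves CMC.
\smallskip

{\bf IV)}
Let $\calr$ be serial on $M$, and let $a\in M$. Take for $T$ the tree of all
$(a_1,\dots,a_n)$ with $a\calr a_1\calr\cdots\calr a_n$, and keep the notation of
Step II). Apply CMC to \eqref{401} and take finite unions. We obtain subtrees
$F_n\in I$ ($n\ge1$) with $F_n\cap T_n\ne\es$ and $p(z_{F_n})<2^{-n}$. Their
heights are unbounded, so after passing to a subsequence they are pairwise
distinct. By \eqref{402}, each $\{F_1,\dots,F_m\}$ is admissible.

Call $\sigma=(s_1,\dots,s_m)\in F_1\times\dots\times F_m$ {\it good} if it
satisfies (c03) and (c04) for $t=\es$. For each length there is a good tuple, and
there are only finitely many. Initial segments of good tuples are good. Let
$\calp$ be the set of tuples having arbitrarily long good extensions. By the finite
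pigeonhole principle, $\calp$ is a pruned tree with finite levels.

For $\sigma\in\calp$, put $\sigma[n]=\{s_i|n;\ |s_i|\ge n\}$. This set can only
grow when $\sigma$ is extended. By \eqref{301}, it has at most $2^n$ elements, and
it is nonempty once $\sigma$ has length at least $2^n$. Call $\sigma$
{\it $n$-saturated} if $\tau[n]=\sigma[n]$ for all extensions $\tau\in\calp$ of
$\sigma$. Thus every member of $\calp$ has an $n$-saturated extension (possibly
itself), and $\sigma[n]\ne\es$ for $n$-saturated $\sigma$.

Put $\calp_{-1}=\{\es\}$. Recursively, let $\calp_n$ consist of the shortest among
the $n$-saturated tuples that extend a member of $\calp_{n-1}$. Each $\calp_n$ is
finite and nonempty. Hence so is
\[
C_n=\bigcup\{\sigma[n];\ \sigma\in\calp_n\}\incl T_n.
\]
If $\tau\in\calp_{n+1}$ extends $\sigma\in\calp_n$ and $u\in\tau[n+1]$, then
$u|n\in\tau[n]=\sigma[n]\incl C_n$. Therefore $C=\bigcup_nC_n$ is a subtree of $T$
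whose levels are finite and nonempty. Its nodes with arbitrarily long extensions in
$C$ form a pruned tree $C'$, again by the pigeonhole principle. Put $M_0=\{a\}$
and, for $n\ge1$, let $M_n$ be the set of last terms of the nodes of $C'$ of length
$n$. These sets satisfy (b01).
\end{proof}

The implications from DMC refine the classical proofs, which use DC. The converse
gives the following description of Ekeland's principle.

\begin{proposition}\label{p2}
In ZF, EVP holds if and only if every Hausdorff vector topology is generated by
F-seminorms and every sequence of nonempty finite sets has a choice function.
\end{proposition}

\begin{proof}
EVP is equivalent to DC; see Brunner \cite{brunner}, Dodu and Morillon
\cite{dodu-morillon}, and \cite[Proposition 6]{turinici}. Clearly DC implies DMC
and the stated finite choice. Conversely, the latter lets us choose a linear order
on each $M_n$ in (b01). Taking least successors then gives DC. It remains to apply
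Theorem \ref{t1}.
\end{proof}

% Section 5
\section{Spaces with only constant continuous functions}

Theorem \ref{t1} concerns uniformly continuous pseudometrics. One might still hope
that the topology of a vector space is always generated by continuous ones. This
cannot be proved in ZF.

\begin{theorem}\label{t2}
If ZF is consistent, then so is ZF together with the statement: there is a nonzero
Hausdorff topological vector space on which every continuous real function is
constant.
\end{theorem}

{\bf (A)}
We recall the method of permutation models \cite[Ch 4]{jech}. Work in ZFA with the
Axiom of Choice, with a countably infinite set $A$ of atoms and a group of
permutations of $A$. A set $S\incl A$ {\it supports} an object if every member of
the group fixing $S$ pointwise fixes that object. The hereditarily finitely
supported objects form a model of ZFA.

The Jech-Sochor theorem \cite[Theorem 6.1]{jech} states that, for each such model
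and each ordinal $\alpha$, there is a model of ZF with a set $\widetilde A$ whose
$\alpha$-th iterated power set is $\in$-isomorphic to that of $A$ in the given
model. For the space built below, the assertion of Theorem \ref{t2} involves only
objects in the $(\omega+\omega)$-th iterated power set of $A$. So it suffices to
verify it in a permutation model.

Fix a coloring $c$ of the two-element subsets of $A$ by natural numbers, such that
\begin{itemize}
\item[(e01)] for each finite $G\incl A$ and each $g:G\to\N$, there is
$a'\in A\sm G$ with $c\{a,a'\}=g(a)$ for all $a\in G$.
\end{itemize}
This is the countable random complete graph with countably many edge colors. It is
obtained by meeting the countably many requirements one at a time. By the
back-and-forth method, each color preserving bijection between finite subsets
extends to an automorphism of $(A,c)$. Let $\mathcal M$ be the permutation model
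given by these automorphisms.

Applying (e01) one atom at a time, we get the following. If $S,P\incl A$ are finite
and disjoint, and $j\in\N$, there is an automorphism $\ga$ fixing $S$ pointwise,
with
\begin{equation}\label{501}
\ga P\cap P=\es\quad\text{and}\quad c\{a,a'\}=j,\ \
\forall a\in P,\ \forall a'\in\ga P.
\end{equation}

{\bf (B)}
We define formal symbols of two kinds, by recursion. Start with one {\it primary}
symbol $b_0$. For finite $S\incl A$, write $N(S)=2\cdot4^{|S|+1}$.
\begin{itemize}
\item[(e02)] If $b$ is primary, $S\incl A$ is finite and $0\le j<N(S)$, then
$[b,S,j]$ is a {\it secondary} symbol.
\item[(e03)] Let $h=[b,S,j]$, and let $P,Q$ be disjoint finite subsets of
$A\sm S$, possibly empty, with $c\{a,a'\}=j$ for all $a\in P$, $a'\in Q$. Then
$[h,P,Q,0]$ and $[h,P,Q,1]$ are primary symbols. They are called {\it twins} under
$h$, and their {\it labels} are $S\cup P$ and $S\cup Q$ respectively.
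\end{itemize}
Let $Z$ be the vector space having all symbols as a basis, and let $\|\cdot\|_1$ be
the corresponding $\ell^1$-norm. Let $Z_0$ be the span of all vectors
\begin{equation}\label{502}
b-\sum_{j<N(S)}[b,S,j],\qquad h-[h,P,Q,0]-[h,P,Q,1].
\end{equation}
Put $B=Z_0+\{x;\|x\|_1<1\}$. Let $T$ be the tree of finite injective sequences of
atoms, and $I$ the set of primary symbols other than $b_0$. For $i\in I$, let
$z_i=i$, and let $L_i$ consist of the nodes whose terms all lie in the label of
$i$.

These data are invariant under the automorphisms of $(A,c)$. So Lemma \ref{le3}
gives a vector topology on $Z$ in $\mathcal M$, and $\ga U_t=U_{\ga t}$. For finite
$G\incl A$, let $U[G]$ be the intersection of the $U_t$ over the finitely many
nodes $t$ with terms in $G$. These sets form a base at zero, and \eqref{302} gives
\begin{equation}\label{503}
\R z_i\incl U[G],\quad\text{when $G$ is the label of $i$.}
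\end{equation}
Let $Y=Z/\bigcap_tU_t$ be the Hausdorff quotient. Note that
$Z_0\incl\bigcap_tU_t$.

\begin{lemma}\label{le4}
We have $b_0\notin U_\es$; hence $Y\ne\{0\}$.
\end{lemma}

\begin{proof}
Let $W\incl I$ be admissible, with witnesses $(s_i)$. Call a secondary symbol
{\it blocked} if $W$ contains both members of some pair of twins under it. We claim
that, for each primary $b$ and each finite $S$, some $[b,S,j]$ is not blocked.

Put $n=|S|+1$. A node of length $n$ has a term outside $S$. Let $C$ be the set of
first such terms of the nodes $s_i|n$, where $i\in W$ and $|s_i|\ge n$. By
\eqref{301}, $|C|\le2^n$. Suppose that $[b,S,j]$ is blocked by twins associated
with $(P,Q)$. One possibility is that one of them has a witness of length $<n$. By
\eqref{301}, this happens for fewer than $2^n$ values of $j$. Otherwise $C$ meets
both $P$ and $Q$, so $j$ is the color of a pair from $C$. This happens for at most
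$4^n$ values of $j$. Since $2^n+4^n\le N(S)$, the claim follows.

Now assign a value $\psi\in\{0,1\}$ to each symbol, following the recursion. Put
$\psi(b_0)=1$. Given $\psi(b)$ and $S$, assign the value $\psi(b)$ to the unblocked
$[b,S,j]$ with least $j$, and $0$ to the other $[b,S,j]$. If a secondary $h$ has
value $0$, assign $0$ to all twins under $h$. If $\psi(h)=1$, then $h$ is not
blocked. In each pair of twins under it, assign $1$ to the first member that is not
in $W$, and $0$ to the other.

The linear extension of $\psi$ vanishes on $W$ and on the vectors \eqref{502}.
Hence $|\psi|<1$ on $B+\lin W$, while $\psi(b_0)=1$. As $W$ was arbitrary,
$b_0\notin U_\es$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take a continuous real function on $Y$ in $\mathcal M$, and let $f$ be its
composition with the quotient map. Then $f$ is continuous on $Z$ and constant on
cosets of $Z_0$. The primary symbols span $Z$ modulo $Z_0$ (take $P=Q=\es$ in
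\eqref{502}). So it suffices to prove $f(x+rb)=f(x)$ for $x\in Z$, $r\in\R$ and
primary $b$.

Let a finite set $S$ support $f$, $x$ and $b$. The points
\[
x_j=x+r\sum_{l<j}[b,S,l],\quad 0\le j\le N(S),
\]
are all supported by $S$. Fix $j<N(S)$ and $\veps>0$. By continuity, there is a
finite $P\incl A\sm S$ with
\[
|f(x_j+v)-f(x_j)|<\veps,\quad |f(x_{j+1}+v)-f(x_{j+1})|<\veps,\quad
\forall v\in U[S\cup P].
\]
Take $\ga$ as in \eqref{501}, and put $Q=\ga P$. Since $\ga$ fixes $f$ and
$x_{j+1}$, the second inequality also holds for all $v\in U[S\cup Q]$.

Let $h=[b,S,j]$, $u_0=[h,P,Q,0]$ and $u_1=[h,P,Q,1]$. By \eqref{503},
$ru_0\in U[S\cup P]$ and $-ru_1\in U[S\cup Q]$. Moreover,
\[
(x_{j+1}-ru_1)-(x_j+ru_0)=r(h-u_0-u_1)\in Z_0.
\]
Therefore $|f(x_j)-f(x_{j+1})|<2\veps$. As $\veps$ and $j$ were arbitrary,
$f(x)=f(x_{N(S)})$. Finally, $x_{N(S)}-(x+rb)\in Z_0$, so $f(x)=f(x+rb)$. Together
with Lemma \ref{le4} and the transfer described in {\bf (A)}, this proves the
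theorem.
\end{proof}

By Step I) of Section 4, the topology of $Y$ comes from a translation invariant
Fang metric. Yet zero is the only continuous pseudometric on $Y$.

The use of supports to force continuous functions to be constant is L\"auchli's
idea \cite{lauchli}. Iterating a construction that ties two points together is
familiar from Hewitt's regular spaces \cite{hewitt}. The additional difficulty here
is to keep addition continuous without collapsing the space. Condition (c04) and
the colors serve this purpose.

% Section 6
\section{Complete regularity in ZFA}

The {\it basic Fraenkel model} $\mathcal N$ is the permutation model given by all
permutations of $A$. Each of its objects has a least finite support; see
\cite[Ch 4]{jech}. DMC fails in $\mathcal N$. Indeed, if a finite set of finite
sequences of atoms is supported by a finite $S$, then all their terms lie in $S$.
So (b01) fails for the immediate successor relation on finite injective sequences
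of atoms. Nevertheless, no example like that of Section 5 exists in $\mathcal N$.

\begin{theorem}\label{t3}
In the basic Fraenkel model, every topological group is completely regular. Hence,
if ZFA is consistent, complete regularity of all topological groups does not imply
in ZFA any of the statements of Theorem \ref{t1}.
\end{theorem}

The proof rests on a finite combinatorial fact. Let a countable set $A'$ be
partitioned into infinite sets $A^+$ and $A^-$. Let $S_0,\dots,S_m$ and $G_i,R_i$
($1\le i\le m$) be finite subsets of $A'$. Suppose that each index
$i\in\{1,\dots,m\}$ is declared either {\it forward} or {\it backward}, and that
\begin{itemize}
\item[(f01)] for forward $i$:\ $R_i\incl A^+$,\ $S_{i-1}\incl G_i$,\
$|G_i\sm S_{i-1}|\ge2|R_i|$
\item[(f02)] for backward $i$:\ $R_i\incl A^-$,\ $S_i\incl G_i$,\
$|G_i\sm S_i|\ge2|R_i|$.
\end{itemize}

\begin{lemma}\label{le5}
There are permutations $\ga_1,\dots,\ga_m$ of $A'$ such that $R_i\incl\ga_iG_i$ for
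all $i$, and $\ga_i=\ga_{i+1}$ on $S_i$ for $1\le i<m$.
\end{lemma}

\begin{proof}
Put $H_i=S_{i-1}\cup S_i\cup G_i$. On the pairs $(i,a)$ with $a\in H_i$, take the
equivalence relation generated by $(i,a)\sim(i+1,a)$ for $a\in S_i$, $1\le i<m$.
Call its classes {\it threads}. A thread has the form $J\times\{a\}$ for an
interval $J$ of indices, and we say that it {\it passes through} the members of
$J$.

A thread is {\it fresh} for a forward index $i$ if it contains some $(i,a)$ with
$a\in G_i\sm S_{i-1}$; it then begins at $i$. It is fresh for a backward index $i$
if it contains some $(i,a)$ with $a\in G_i\sm S_i$; it then ends at $i$. Each
thread is fresh for at most two indices, and each $i$ has at least $2|R_i|$ fresh
threads. So any set $J$ of indices has, in total, at least $\sum_{i\in J}|R_i|$
fresh threads. By Hall's marriage theorem, we can allot $|R_i|$ of its fresh
threads to each $i$, with no thread allotted twice.

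We now mark the threads with elements of $A'$. Treat the forward indices in
increasing order. At $i$, consider the elements of $R_i$ that do not yet mark a
thread passing through $i$, and place them on distinct threads allotted to $i$.
A thread marked earlier began before $i$. If it contains $(i,a)$, then
$a\in S_{i-1}\incl G_i$. Thus
\begin{equation}\label{601}
\text{each element of $R_i$ marks a thread containing some $(i,a)$ with
$a\in G_i$.}
\end{equation}
A mark is reused only on a thread that begins after all its earlier threads have
ended. So distinct threads with the same mark pass through no common index.

Treat the backward indices symmetrically, in decreasing order. This uses other
threads and marks from $A^-$, so it does not interfere with the first stage, and it
gives \eqref{601} for backward $i$. Give the remaining threads distinct unused
marks.

For $a\in H_i$, let $\ga_i(a)$ be the mark of the thread containing $(i,a)$. This
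map is injective on the finite set $H_i$, so it extends to a permutation of $A'$.
The required properties follow from \eqref{601} and the definition of threads.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $X$ be a topological group in $\mathcal N$, and $O$ a neighborhood of its
identity $e$. By translation, it suffices to find in $\mathcal N$ a continuous
$f:X\to[0,1]$ with $f(e)=0$ and $f=1$ outside $O$.
\smallskip

{\bf I)}
Take a symmetric neighborhood $V_0$ of $e$ with $V_0V_0\incl O$. Let a finite set
$A_0$ support $V_0$ and $X$, with its operations and its topology. Put
$A'=A\sm A_0$, and let $\Ga$ be the group of permutations fixing $A_0$ pointwise.
It acts on $X$ by automorphisms preserving the topology. For $x\in X$, let $S(x)$
be the part in $A'$ of the least support of $x$. Then $S(\ga x)=\ga S(x)$, and
$\ga x$ depends only on the restriction of $\ga\in\Ga$ to $S(x)$.

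Using choice in the ambient universe, select symmetric neighborhoods
$V_k\in\mathcal N$ of $e$ with $V_{k+1}^3\incl V_k$. Select also finite sets
$\es=P_0\incl P_1\incl\dots\incl A'$ such that $A_0\cup P_k$ supports $V_k$. These
sequences need not belong to $\mathcal N$. For finite $G\incl A'$ with
$|G|\ge|P_k|$, put
\[
V_k[G]=\bigcap\{\ga V_k;\ \ga\in\Ga,\ \ga P_k\incl G\}.
\]
Since $\ga V_k$ depends only on the restriction of $\ga$ to $P_k$, the intersection
is finite. So $V_k[G]$ is a symmetric neighborhood of $e$ in $\mathcal N$, and
$\ga V_k[G]=V_k[\ga G]$.

Write $x\to_k y$ if there is a finite $G\incl A'$ with
\begin{itemize}
\item[(f03)] $S(x)\incl G$,\ \ $|G\sm S(x)|\ge2|P_k|$,\ \
$yx^{-1}\in V_k[G]$,\ \ $x^{-1}y\in V_k[G]$.
\end{itemize}
The set of such triples $(x,k,y)$ is $\Ga$-invariant, so it belongs to
$\mathcal N$. Each set $\{y;\ x\to_k y\}$ is a neighborhood of $x$.

Consider chains $e=x_0,\dots,x_m=x$ in which each index $i$ is either forward, with
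$x_{i-1}\to_{k_i}x_i$, or backward, with $x_i\to_{k_i}x_{i-1}$. Let $f(x)$ be the
infimum of the set consisting of $1$ and the sums $\sum_i2^{-k_i}$ over these
chains. Then $f\in\mathcal N$ and $f(e)=0$. Also, $x\to_ky$ implies
$|f(x)-f(y)|\le2^{-k}$, so $f$ is continuous.
\smallskip

{\bf II)}
It remains to show that $f(x)<1$ implies $x\in V_0V_0$. This may be checked in the
ambient universe. Partition $A'$ into infinite sets $A^+$ and $A^-$, and fix
injections $\iota^\pm:A'\to A^\pm$. Put $V_k^\pm=\ga V_k$, where $\ga\in\Ga$ is any
permutation agreeing with $\iota^\pm$ on $P_k$. Then
\begin{equation}\label{602}
V_0^\pm=V_0,\qquad (V_{k+1}^\pm)^3\incl V_k^\pm,\qquad
V_k[G]\incl V_k^\pm\ \text{ if }\ \iota^\pm P_k\incl G.
\end{equation}

Take a chain from $e$ to $x$ with $\sum_i2^{-k_i}<1$; we may assume $m\ge1$. Let
$G_i$ witness (f03) for its $i$-th link. Apply Lemma \ref{le5} with $S_i=S(x_i)$,
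taking $R_i=\iota^+P_{k_i}$ for forward $i$ and $R_i=\iota^-P_{k_i}$ for backward
$i$. Regard the resulting $\ga_i$ as members of $\Ga$.

Put $y_0=e$ and $y_i=\ga_ix_i$. The agreement of consecutive permutations gives
$y_{i-1}=\ga_ix_{i-1}$ as well. By (f03) and \eqref{602},
\[
y_i\in V^+_{k_i}\,y_{i-1}\ \text{ for forward $i$},\qquad
y_i\in y_{i-1}\,V^-_{k_i}\ \text{ for backward $i$.}
\]
So the forward factors accumulate on the left, and the backward ones on the right.
Applying \eqref{201} to each of the sequences $(V_k^+)$ and $(V_k^-)$ gives
$y_m\in V_0V_0$. This set is $\Ga$-invariant, whence
$x=\ga_m^{-1}y_m\in V_0V_0\incl O$.
\end{proof}

By Theorems \ref{t1} and \ref{t3}, the model $\mathcal N$ contains a completely
regular Hausdorff topological vector space whose topology is not generated by
F-seminorms. Over ZFA, complete regularity of all topological groups is thus
unprovable (by the model $\mathcal M$), follows from DMC, and does not imply DMC.

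The Jech-Sochor theorem does not apply to a statement about all groups, so we leave
open whether the last separation holds over ZF. We also leave open whether ZF
proves complete regularity of locally compact groups, a property that appears as a
hypothesis in recent choice-free work on the Haar integral \cite{haar}.

\end{document}
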